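\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Depth of Matrix Scaling and Message Passing\\ for Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sinkhorn algorithm, its accelerated variants, and graph neural networks solve
optimal transport (OT) by repeatedly aggregating along the rows and columns of the
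cost matrix. The best known bound for such methods is $O(\eps^{-1}\log n)$ rounds
for additive error $\eps$ on $n$ points with costs in $[0,1]$. We show that the
optimal number of rounds is $\Theta(\log n/(\eps\log\log n))$ whenever
$1/\operatorname{polylog}n\le\eps\le1/6$. The upper bound holds for every $\eps$
and is attained by a single-loop matrix scaling algorithm, which also converges to
an exact optimal plan for every step size. The lower bound,
$\Omega(\log n/(\eps\log(\eps^{-1}\log n)))$, holds for networks of unlimited
width, already for assignment problems with binary costs. When $\eps$ tends to zero
slowly, the two bounds differ by a factor $2+o(1)$. On sparse graphs the same bounds
hold with the maximum degree in place of $n$, even if the nodes have identifiers
and random features.
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Optimal transport}
Let $\mu,\nu\in\mathbb R^n$ be probability vectors with positive entries, and let
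$c\in[0,1]^{n\times n}$ be a cost matrix. The discrete OT problem is
\begin{equation}\label{eq:ot}
\OT(c):=\min_{\pi\in\Pi(\mu,\nu)}\ip{c}{\pi},\qquad
\Pi(\mu,\nu):=\{\pi\ge0:\ \pi\one=\mu,\ \pi^\top\one=\nu\}.
\end{equation}
A plan $\pi\in\Pi(\mu,\nu)$ is \emph{$\eps$-optimal} if
$\ip{c}{\pi}\le\OT(c)+\eps$. In machine learning, such plans are usually computed
by the Sinkhorn algorithm \cite{cuturi} or a related method. These methods proceed
in rounds. In each round, every row and column updates its variables from a
symmetric aggregate of its entries.

\paragraph{Motivation}
The number of rounds governs the sequential cost of these solvers. When a solver
is unrolled inside a model \cite{mena}, or replaced by a trained graph neural
network (GNN), it is also the depth of the network. Successive works reduced this
number from $O(\eps^{-3}\log n)$ \cite{awr} to $O(\eps^{-2}\log n)$ \cite{dgk},
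and then to $O(\eps^{-1}\log n)$ by area convexity \cite{sherman,jst,jt}.

It is natural to ask whether a better update rule, designed or learned, can go
further. Lower bounds from distributed matching suggest two separate obstacles:
long augmenting paths cost $1/\eps$ rounds \cite{bks}, and widely varying degrees
cost $\log n/\log\log n$ rounds \cite{kmw}. To our knowledge, it was not known
whether these costs add or multiply, or whether the factor $\log n$ in the
$1/\eps$ rate can be reduced. We answer both questions. Let $R(n,\eps)$ be the least
number of rounds in which a message-passing scheme (Definition~\ref{def:mp}) finds
an $\eps$-optimal plan on all instances. For $0<\eps\le1/6$ we prove
\begin{equation}\label{eq:main}
\Big(\Big\lfloor\frac1{2\eps}\Big\rfloor-2\Big)
\Big(\Big\lfloor\frac{\log n}{\log(3\eps^{-3}\log n)}\Big\rfloor-2\Big)
\ \le\ R(n,\eps)\ \le\ \frac{(1+o(1))\log n}{\eps\log\log n},
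\end{equation}
where $o(1)\to0$ as $n\to\infty$, uniformly in $\eps$. Logarithms are natural
throughout.

\paragraph{Approach}
For the lower bound we build a chain of about $1/\eps$ links along which mass has
to be shifted. A small number of additional points delay information by about
$\log n/\log\log n$ rounds per link. The difficulty is that a solver could work on
all links at once, so that the delays overlap. We prevent this by making the
unexplored part of the instance exactly regular, so that work on a link can start
only after the previous link has been resolved.

For the upper bound we alternate row and column normalizations while multiplying
the plan by $e^{-\eta c}$. Each row and column keeps a queue of its past excess
mass and is discounted by the length of that queue. One relative entropy, taken
jointly in the plan and the queues, gives an error of order
$(\log n+e^\eta)/(\eta K)$ after $K$ rounds. No upper limit on the step size is
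needed, so we can take $\eta\approx\log\log n$.

\paragraph{Novelty and contributions}
\begin{itemize}
\item We prove a lower bound in which the costs of accuracy and size
\emph{multiply}. It covers arbitrary update rules and unlimited width, and it
applies both to computing a plan and to estimating the optimal value.
\item We give a matrix scaling algorithm with $O(n^2)$ operations per round that
improves the $O(\eps^{-1}\log n)$ bound by a factor of order $\log\log n$ for every
$\eps$. Its number of rounds is \emph{optimal up to a constant} for
$1/\operatorname{polylog}n\le\eps\le1/6$.
\item We extend both bounds to fractional matching on graphs of bounded degree,
where the lower bound also allows \emph{identifiers and randomness}.
\end{itemize}

\paragraph{Organization}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:framework} defines
the model and proves the lower bound. Section~\ref{sec:algorithm} develops the
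algorithm and treats sparse graphs. Section~\ref{sec:conclusion} concludes, and
Appendix~\ref{app:last} proves convergence of the last iterate.

\section{Related Work}\label{sec:related}

\paragraph{Computational OT}
Sherman \cite{sherman} introduced area convexity, and Jambulapati, Sidford and Tian
\cite{jst} used it to solve OT in $\widetilde O(1/\eps)$ iterations. Jambulapati and
Tian \cite{jt} reduced the bound to $O(\eps^{-1}\log n)$ matrix--vector products,
for general box-simplex games. Recent work on the Sinkhorn algorithm gives sharp
rates \cite{wang}, dimension-free bounds \cite{he}, and acceleration \cite{chenxu}
for the regularized problem. Minimum-cost flow algorithms solve \eqref{eq:ot} in
almost linear time \cite{flow}. They are not message-passing schemes, and our lower
bound does not apply to them.

\paragraph{Single-Loop Matrix Scaling}
Xie et al.\ \cite{ipot} proposed IPOT, a proximal point method that is usually run
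with one Sinkhorn sweep per step. In this form it coincides with Bregman
Douglas--Rachford splitting \cite{bdrs} and with annealed Sinkhorn with momentum
\cite{chin}. That splitting method can fail to converge; see
\cite{counter,houtoh} and the counterexamples of Ma discussed there. Chizat
\cite{chizat} characterizes the concave annealing schedules that converge without
momentum. Bregman ADMM \cite{badmm} combines the two normalizations with an additive
multiplier update, and Hou and Toh \cite{houtoh} analyze a logarithmic update. Our
algorithm belongs to this family, and its analysis uses the telescoping of relative
entropy found in \cite{badmm,leger}. Queues as multipliers are familiar from network
optimization \cite{neely}. The distinguishing feature here is that the multiplier
is the \emph{logarithm} of the queue, which is what permits large steps.

\paragraph{GNNs for Linear Programs}
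Message-passing networks distinguish no more than color refinement does
\cite{xu,morris}. The stable coloring determines the value of a linear program
\cite{grohe}, and sufficiently deep GNNs can approximate its solution \cite{chenlp}.
Upper bounds on depth have been obtained by simulating classical solvers
\cite{qian,lilp}. The use of distributed lower bounds to limit GNNs goes back to
\cite{sato,loukas}.

\paragraph{Distributed Matching}
The closest lower bound is due to Kuhn, Moscibroda and Wattenhofer \cite{kmw}: a
constant-factor approximation of maximum matching requires
$\Omega(\log\Delta/\log\log\Delta)$ rounds on graphs of maximum degree $\Delta$.
We take two ideas from their work. One is to hide important edges among edges to
small sets of geometrically growing degree. The other is to pass to covers of
large girth. A separate bound of $\Omega(1/\eps)$ is known for
$(1-\eps)$-approximation \cite{bks}. Our construction composes about $1/\eps$
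delays in series. On the algorithmic side, $O(\log\Delta/\log\log\Delta)$ rounds
suffice for matching at each fixed $\eps$ \cite{bcgs}, and
$O(\log\Delta/(\eps\log\log\Delta))$ rounds suffice for a $(2+\eps)$-approximate
vertex cover \cite{bcs}.

\section{Proposed Framework}\label{sec:framework}

\subsection{Preliminaries on Message Passing}

We write $\ms{\cdot}$ for a multiset.

\begin{definition}\label{def:mp}
A \emph{message-passing scheme with $K$ rounds} gives row $i$ a state $x_i^t$ and
column $j$ a state $y_j^t$. It starts from $x_i^0=\mu_i$ and $y_j^0=\nu_j$, and for
$0\le t<K$ it sets
\begin{align*}
x_i^{t+1}&=F_t\big(x_i^t,\ \ms{(c_{ij},y_j^t)}_j,\ \ms{x_k^t}_k\big),\\
y_j^{t+1}&=F'_t\big(y_j^t,\ \ms{(c_{ij},x_i^t)}_i,\ \ms{y_k^t}_k\big).
\end{align*}
It outputs either a number computed from $\ms{x_k^K}_k$ and $\ms{y_k^K}_k$, or a
matrix
\[
\pi_{ij}=F_{\rm out}\big(c_{ij},x_i^K,y_j^K,\ms{x_k^K}_k,\ms{y_k^K}_k\big).
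\]
The state spaces and the maps are arbitrary and may depend on $n$ and $\eps$.
\end{definition}

States can store their whole history. A scheme can therefore maintain any number of
matrices that are updated entrywise from the cost and the two endpoint states.

\begin{example}[Iterative solvers]
Multiplying such a matrix, or its transpose, by a vector takes one round. Inner
products, norms and maxima of vectors can be read from the multisets. The model thus
includes the Sinkhorn algorithm with annealing or momentum, IPOT, accelerated
gradient and extragradient methods, and conjugate gradient steps, when these are run
from their usual symmetric initializations.
\end{example}

\begin{example}[Neural solvers]
A GNN with $K$ layers on the complete bipartite graph, with node features $\mu,\nu$
and edge features $c$, is a scheme with $K$ rounds. It may use global pooling,
self-attention among rows or columns, and cross-attention that depends on $c_{ij}$.
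\end{example}

The model does not allow additional node features, such as indices or coordinates,
or products of two $n\times n$ matrices.

\subsection{Delaying the Flow of Information}

We first work with a small weighted graph whose vertices we call \emph{blocks}. Each
block will later be replaced by many points. The weights $w(a,b)=w(b,a)$, for
$a\ne b$, are nonnegative integers, and unspecified weights are zero. For a set $S$
and a block $a\notin S$, let $w(a,S):=\sum_{b\in S}w(a,b)$.

\begin{definition}\label{def:adm}
A sequence $\Pcal_0,\dots,\Pcal_K$ of partitions of the blocks, each refining the
previous one, is \emph{admissible of length $K$} if the following holds for every
$t<K$. Whenever $a,a'$ lie in one class of $\Pcal_{t+1}$ and $S$ is a class of
$\Pcal_t$ that does not contain them, we have $w(a,S)=w(a',S)$.
\end{definition}

The partition $\Pcal_t$ will bound what a scheme can distinguish after $t$ rounds.
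We produce long admissible sequences as follows. Take a weighted graph whose blocks
are divided into three nonempty parts $S_0^1,S_0^2,S_0^3$. For $s=1,\dots,d$, add
three blocks $z_s^1,z_s^2,z_s^3$, put $S_s^k:=S_{s-1}^k\cup\{z_s^k\}$, and set
\begin{equation}\label{eq:topup}
w(a,z_s^l):=\max_{b\in S_{s-1}^k}w(b,S_{s-1}^l)-w(a,S_{s-1}^l)
\qquad\text{for } k\ne l,\ a\in S_{s-1}^k .
\end{equation}
No other weights are added at level $s$. We call this operation a
\emph{delay of length $d$}. For $0\le s\le d$, let $\Qcal_s$ be the partition of the
final graph into $S_s^1,S_s^2,S_s^3$ and the singletons $\{z_{s'}^k\}$ with $s'>s$.

\begin{lemma}\label{lem:delay}
A delay of length $d$ has the following properties.
\begin{enumerate}
\item[(i)] The sequence $\Qcal_d,\Qcal_{d-1},\dots,\Qcal_0$ is admissible.
\item[(ii)] If $a,a'\in S_0^k$ satisfy $w(a,S_0^l)=w(a',S_0^l)$ for both $l\ne k$,
then $a$ and $a'$ have the same weight to each new block.
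\item[(iii)] The new weights depend only on the original weights between different
parts. If those are at most $1$ and the final graph has at most $N$ blocks, then the
new weights are at most $N^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $k\ne l$. By \eqref{eq:topup},
\begin{equation}\label{eq:const1}
a\mapsto w(a,S_s^l)\quad\text{is constant on }S_{s-1}^k,\qquad 1\le s\le d.
\end{equation}
Using \eqref{eq:const1} at level $s'-1$ in \eqref{eq:topup} at level $s'$ shows that
\begin{equation}\label{eq:const2}
a\mapsto w(a,z_{s'}^l)\quad\text{is constant on }S_{s'-2}^k,\qquad 2\le s'\le d.
\end{equation}
Also $w(a,z_{s'}^k)=0$ for $a\in S_{s'-1}^k$.

(i) Consider the step from $\Qcal_s$ to $\Qcal_{s-1}$. Two distinct blocks in one
class of $\Qcal_{s-1}$ lie in some $S_{s-1}^k$. They have equal weights to $S_s^l$,
for $l\ne k$, by \eqref{eq:const1}. For $s'>s$ we have
$S_{s-1}^k\subseteq S_{s'-2}^k$, so they also have equal weights to each block of
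level $s'$.

(ii) For blocks of level $1$, this follows from \eqref{eq:topup}. For higher levels
it follows from \eqref{eq:const2}.

(iii) Formula \eqref{eq:topup} involves only weights between different parts. Each
weight added at level $s$ is at most a sum of $N$ earlier weights of this kind. By
induction it is at most $N^s$.
\end{proof}

\subsection{Hard Instances and the Lower Bound}

Fix integers $p,d\ge1$ and a bit $\sigma\in\{0,1\}$. Let
\begin{equation}\label{eq:params}
\ell:=3pd,\qquad M:=(2p+6)\ell,\qquad N:=(2p+4)M+\ell=3pd(2p+5)^2 .
\end{equation}
We build a graph $G$ with $N$ blocks, starting from the middle of the chain. It has
$2p+4$ groups $V_q^+,V_q^-$, $0\le q\le p+1$, each consisting of $M$ \emph{heavy}
blocks. It also has $\ell$ \emph{light} blocks, which come from delays.

\begin{enumerate}
\item The graph $G_0$ consists of $V_0^+$ and $V_0^-$, with weight $\sigma$ between
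every block of $V_0^+$ and every block of $V_0^-$. Put $T_0^\pm:=V_0^\pm$.
\item For $q=1,\dots,p$, add $V_q^+$ and $V_q^-$ to $G_{q-1}$. For each sign, join
every block of $V_q^\pm$ to every block of $T_{q-1}^\pm$ with weight $1$. Apply a
delay of length $d$ to the three parts $V_q^+$, $V_q^-$, $G_{q-1}$. Call the
resulting graph $G_q$, and call its three enlarged parts $T_q^+$, $T_q^-$, $U_q$.
\item Obtain $G$ by adding $V_{p+1}^+$ and $V_{p+1}^-$ to $G_p$. For each sign, join
every block of $V_{p+1}^\pm$ to every block of $T_p^\pm$ with weight $1$.
\end{enumerate}

The set $T_q^\pm$ consists of $V_q^\pm$ and light blocks. Hence two heavy blocks
have positive weight only if they lie in consecutive groups of the chain
\begin{equation}\label{eq:chain}
V_{p+1}^+,\ V_p^+,\ \dots,\ V_0^+,\ V_0^-,\ \dots,\ V_p^-,\ V_{p+1}^- .
\end{equation}
The weight is $\sigma$ on the middle link and $1$ on all other links. By
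Lemma~\ref{lem:delay}(iii), all weights are at most $N^d$, and only those of the
middle link depend on $\sigma$.

\begin{lemma}\label{lem:sequence}
There is a sequence of partitions of length $p(d+1)-1$ that is admissible for $G$
for both values of $\sigma$. In each of its partitions, $V_{p+1}^+$ and $V_{p+1}^-$
are classes, and $V_0^+\cup V_0^-$ is contained in one class.
\end{lemma}

\begin{proof}
We show by induction that $G_q$, for $1\le q\le p$, has an admissible sequence of
length $q(d+1)-1$ that starts at $\{T_q^+,T_q^-,U_q\}$, never splits $G_0$, and does
not depend on $\sigma$. For $q=1$ this is Lemma~\ref{lem:delay}(i).

For $q>1$, begin with the sequence $\Qcal_d,\dots,\Qcal_0$ of the $q$th delay. The
partition $\Qcal_0$ consists of $V_q^+$, $V_q^-$, $G_{q-1}$ and singletons. Continue
by replacing the class $G_{q-1}$ with each partition in the sequence for $G_{q-1}$
in turn. The total length is $d+1+(q-1)(d+1)-1=q(d+1)-1$.

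It remains to check the steps after $\Qcal_0$. Let $a\ne a'$ lie in one class of
the finer partition. There are two cases.
\begin{itemize}
\item Both lie in $V_q^+$, or both lie in $V_q^-$. By construction and
Lemma~\ref{lem:delay}(ii), they have equal weights to every block outside their
group.
\item Both lie in the same one of the sets $T_{q-1}^+$, $T_{q-1}^-$, $U_{q-1}$. By
construction and Lemma~\ref{lem:delay}(ii), they have equal weights to every block
outside $G_{q-1}$. In the first step, the only class of the coarser partition inside
$G_{q-1}$ is their own. In later steps, the classes inside $G_{q-1}$ are covered by
the induction hypothesis.
\end{itemize}

Finally, add $V_{p+1}^+$ and $V_{p+1}^-$ as classes to every partition for $G_p$.
The weights added in the last stage depend only on which of the five sets
$V_{p+1}^\pm$, $T_p^\pm$, $U_p$ contain the endpoints. Admissibility is therefore
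preserved.
\end{proof}

We now turn $G$ into an assignment problem. Definition~\ref{def:adm} imposes no
condition on the weight from a block to its own class. We control that weight by
adding loops that make the graph regular.

\begin{theorem}\label{thm:lower}
Let $p,d\ge1$, let $N$ be as in \eqref{eq:params}, and let $n\ge N^{d+2}$. There are
$c^0,c^1\in\{0,1\}^{n\times n}$ such that the following hold for uniform marginals.
\begin{enumerate}
\item[(i)] $\OT(c^1)=0$ and $\OT(c^0)>1/(2p+4)$.
\item[(ii)] In every message-passing scheme, each row and column has the same state
on $c^0$ as on $c^1$ at all times $t\le pd$. In particular, no scheme with at most
$pd$ rounds estimates both optimal values to within $1/(4p+8)$.
\item[(iii)] No scheme with fewer than $pd$ rounds outputs a $1/(2p+4)$-optimal plan
on $c^1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $D:=N^{d+1}$ and define
\[
w(a,a):=D-\sum_{b\ne a}w(a,b)\in[1,D],\qquad
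m:=\Big\lfloor\frac{n}{N-M}\Big\rfloor\ge D .
\]
The rows are the pairs $(a,i)$ with $a\notin V_{p+1}^-$ and $i\in\mathbb Z_m$. The
columns are the pairs $(b,j)$ with $b\notin V_{p+1}^+$ and $j\in\mathbb Z_m$. Set
\[
c^\sigma_{(a,i),(b,j)}:=
\begin{cases}
0,&\text{if }(j-i)\bmod m\in\{0,\dots,w(a,b)-1\},\\
1,&\text{otherwise.}
\end{cases}
\]
The $m\times m$ submatrix for $(a,b)$ has exactly $w(a,b)$ zeros in each row and
each column. Its diagonal is zero when $w(a,b)\ge1$. To reach size $n$, add
$n-(N-M)m$ padding rows and as many padding columns. Pair them at cost $0$, and give
all their other entries cost $1$.

(i) Let $\sigma=1$. Choose a bijection from each group in \eqref{eq:chain} to the
next group. Send a heavy row $(a,i)$ to the column $(a',i)$, where $a'$ is the image
of $a$. Send a light row $(a,i)$ to the column $(a,i)$, and send each padding row to
its partner. This is a perfect matching of cost $0$.

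Let $\sigma=0$. The groups $V_0^+,\dots,V_{p+1}^+$ contain $(p+2)Mm$ rows. The zero
entries of these rows lie in the $(p+1)Mm$ columns of $V_0^+,\dots,V_p^+$ and the
$\ell m$ light columns. Every plan therefore moves mass at least $(M-\ell)m/n$ at
cost $1$. Since $n<(N-M)(m+1)$ and $m\ge N-M$,
\begin{equation}\label{eq:hall}
\frac{(M-\ell)m}{n}>\frac{M-\ell}{N-M+1}
\ge\frac{M-\ell}{(2p+3)M+2\ell}=\frac1{2p+4}.
\end{equation}

(ii) Let $(\Pcal_t)$ be the sequence of Lemma~\ref{lem:sequence}. Its length is at
least $pd$. Regard the padding as one more class. We claim that the state of a row at
time $t$ depends only on its class in $\Pcal_t$, and not on $\sigma$, and that the
same holds for columns. This is true at $t=0$ because the marginals are uniform.

Assume the claim at time $t<pd$. Consider a row in block $a$ and a class
$S\ne V_{p+1}^+$ of $\Pcal_t$. The number of zeros of this row in the columns of $S$
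is
\[
w(a,S)\quad\text{if }a\notin S,\qquad
D-\sum_{S'\in\Pcal_t,\ S'\ne S}w(a,S')\quad\text{if }a\in S .
\]
By admissibility, this number depends only on the class of $a$ in $\Pcal_{t+1}$. It
does not depend on $\sigma$, because the middle link lies inside one class. All
remaining entries of the row equal $1$. Thus all three arguments of $F_t$ are
determined by the class of $a$ in $\Pcal_{t+1}$. The padding rows likewise all
receive the same arguments. The proof for columns is the same, since $w$ is
symmetric. This proves the claim, and the statement about values follows from (i).

(iii) Suppose that a scheme with $K<pd$ rounds outputs such a plan on $c^1$. Add one
round in which row $i$ computes $\sum_j\pi_{ij}$, $\sum_jc_{ij}\pi_{ij}$ and
$\min_j\pi_{ij}$, and column $j$ computes $\sum_i\pi_{ij}$. By (ii), these numbers
are the same on $c^0$. The output on $c^0$ is then a feasible plan of cost at most
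$1/(2p+4)$, which contradicts (i).
\end{proof}

The two instances do not depend on the scheme. Training on the instance itself, or
choosing the update maps at random, therefore does not help.

\begin{corollary}\label{cor:lower}
The lower bound in \eqref{eq:main} holds for all $n\ge3$ and $0<\eps\le1/6$.
\end{corollary}

\begin{proof}
Let $p$ and $d$ be the first and second factors on the left of \eqref{eq:main}. Then
$p\ge1$ and $1/(2p+4)\ge\eps$. There is nothing to prove if $d<1$. Otherwise, using
$p\le1/(2\eps)$, $2p+5\le7/(6\eps)$ and $d\le\log n$, we get
$N\le3\eps^{-3}\log n$. Hence $N^{d+2}\le n$, and Theorem~\ref{thm:lower}(iii)
applies.
\end{proof}

\section{Algorithmic Development}\label{sec:algorithm}

We now give an algorithm that attains the upper bound in \eqref{eq:main}. We treat
general cost matrices first, and then sparse graphs on which messages travel only
along edges.

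\subsection{Dense Case}

\paragraph{Algorithm}
Algorithm~\ref{alg:queue} keeps a queue $u_i\ge1$ for each row and a queue
$v_j\ge1$ for each column. A row normalization is preceded by dividing each column
by its queue. Afterwards, the relative excess mass of each column is added to its
queue. The next step exchanges the roles of rows and columns. Each step takes
$O(n^2)$ arithmetic operations.

\begin{algorithm}[ht]
\caption{Matrix Scaling with Queues}\label{alg:queue}
\begin{algorithmic}
\STATE \textbf{Input:} marginals $\mu,\nu$, cost $c$, step size $\eta>0$, number of
steps $K$.
\STATE \textbf{Initialize:} $\pi^0=\mu\nu^\top$, $u=v=\one$.
\FOR{$t=1,\dots,K$}
\IF{$t$ is odd}
\STATE $\pi^t_{ij}\gets\alpha_i\,\pi^{t-1}_{ij}e^{-\eta c_{ij}}/v_j$, with $\alpha$
chosen so that $\pi^t\one=\mu$
\STATE $v_j\gets\max\{1,\ v_j+\sum_i\pi^t_{ij}/\nu_j-1\}$ for all $j$
\ELSE
\STATE $\pi^t_{ij}\gets\beta_j\,\pi^{t-1}_{ij}e^{-\eta c_{ij}}/u_i$, with $\beta$
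chosen so that $(\pi^t)^\top\one=\nu$
\STATE $u_i\gets\max\{1,\ u_i+\sum_j\pi^t_{ij}/\mu_i-1\}$ for all $i$
\ENDIF
\ENDFOR
\STATE \textbf{Output:} the rounding $\hat\pi$ of
$\bar\pi=\frac1K\sum_{t=1}^K\pi^t$ given by \eqref{eq:round}.
\end{algorithmic}
\end{algorithm}

The rounding is a variant of the one in \cite{awr}:
\begin{equation}\label{eq:round}
\pi'_{ij}:=\bar\pi_{ij}\min\Big\{1,\frac{\mu_i}{(\bar\pi\one)_i},
\frac{\nu_j}{(\bar\pi^\top\one)_j}\Big\},\qquad
\hat\pi:=\pi'+\frac{(\mu-\pi'\one)(\nu-\pi'^\top\one)^\top}{\delta}.
\end{equation}
Here $\delta:=1-\sum_{ij}\pi'_{ij}$, and the last term is omitted if $\delta=0$.
Both vectors in that term are nonnegative and sum to $\delta$, so
$\hat\pi\in\Pi(\mu,\nu)$. Since $1-\min\{1,a,b\}\le(1-a)_++(1-b)_+$ and
$0\le c\le1$,
\begin{equation}\label{eq:roundcost}
\delta\le\|(\bar\pi\one-\mu)_+\|_1+\|(\bar\pi^\top\one-\nu)_+\|_1,\qquad
\ip{c}{\hat\pi}\le\ip{c}{\bar\pi}+\delta .
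\end{equation}

\paragraph{Convergence rate}
For probability matrices, let $\KL(P,Q):=\sum_{ij}P_{ij}\log(P_{ij}/Q_{ij})$. Define
\[
\phi_\lambda(v):=v\log v-v-\lambda v+e^\lambda,\qquad
h(r):=(1+r)\log(1+r)-r=\int_0^r\log(1+s)\,ds .
\]
The function $\phi_\lambda$ is the relative entropy between the scalars $v$ and
$e^\lambda$. It is nonnegative, and $\phi_\lambda'(v)=\log v-\lambda$.

\begin{lemma}\label{lem:scalar}
Let $v\ge1$, $r>-1$, $\lambda\ge0$ and $v^+=\max\{1,v+r\}$. Then
\begin{equation}\label{eq:scalar}
\phi_\lambda(v^+)-\phi_\lambda(v)\le r(\log v-\lambda)+h(r).
\end{equation}
\end{lemma}

\begin{proof}
We have $v+r>0$, and $\phi_\lambda$ is decreasing on $(0,1]$. Hence
$\phi_\lambda(v^+)\le\phi_\lambda(v+r)$. Moreover,
\[
\phi_\lambda(v+r)-\phi_\lambda(v)=r(\log v-\lambda)+\int_0^r\log(1+s/v)\,ds .
\]
Since $v\ge1$, the number $\log(1+s/v)$ lies between $0$ and $\log(1+s)$. The
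integral is therefore at most $h(r)$, for either sign of $r$.
\end{proof}

The remainder $h(r)$ does not depend on $\lambda$, and one normalization step pays
for it. To see this, fix $P\in\Pi(\mu,\nu)$ and $\kappa,\lambda\in\mathbb R_+^n$.
Let $u^t,v^t$ be the queues after step $t$, and put
\[
E_t:=\KL(P,\pi^t)+\sum_i\mu_i\phi_{\kappa_i}(u_i^t)
+\sum_j\nu_j\phi_{\lambda_j}(v_j^t)\ \ge\ 0 .
\]

\begin{lemma}\label{lem:energy}
For every $\eta>0$ and $t\ge1$,
\begin{equation}\label{eq:energy}
E_{t-1}-E_t\ \ge\ \eta\ip{c}{\pi^t-P}+\ip{\kappa}{\pi^t\one-\mu}
+\ip{\lambda}{(\pi^t)^\top\one-\nu}.
\end{equation}
\end{lemma}

\begin{proof}
Let $t$ be odd; the even case is symmetric. Then $\pi^{t-1}$ has column sums $\nu$,
$\pi^t$ has row sums $\mu$, and $u^t=u^{t-1}$. Write the column sums of $\pi^t$ as
$\nu_j(1+r_j)$, so that $r_j>-1$ and $\sum_j\nu_jr_j=0$. We have
\[
\log(\pi^t_{ij}/\pi^{t-1}_{ij})=\log\alpha_i-\eta c_{ij}-\log v_j^{t-1}.
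\]
Since $P$ and $\pi^t$ have the same row sums, the terms $\log\alpha_i$ cancel in
\begin{align*}
\KL(P,\pi^{t-1})-\KL(P,\pi^t)
&=\KL(\pi^t,\pi^{t-1})+\ip{P-\pi^t}{\log(\pi^t/\pi^{t-1})}\\
&=\KL(\pi^t,\pi^{t-1})+\eta\ip{c}{\pi^t-P}+\sum_j\nu_jr_j\log v_j^{t-1}.
\end{align*}
The log-sum inequality in each column gives
\[
\KL(\pi^t,\pi^{t-1})\ge\sum_j\nu_j(1+r_j)\log(1+r_j)=\sum_j\nu_jh(r_j).
\]
Finally, Lemma~\ref{lem:scalar} gives
\[
\sum_j\nu_j\big[\phi_{\lambda_j}(v_j^{t-1})-\phi_{\lambda_j}(v_j^t)\big]
\ge\sum_j\nu_j\big[r_j\lambda_j-r_j\log v_j^{t-1}-h(r_j)\big].
\]
Combining these relations yields
$E_{t-1}-E_t\ge\eta\ip{c}{\pi^t-P}+\sum_j\nu_jr_j\lambda_j$. This is
\eqref{eq:energy}, because $\pi^t\one=\mu$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $\eta>0$, $K\ge1$ and $P\in\Pi(\mu,\nu)$, Algorithm~\ref{alg:queue}
satisfies
\begin{equation}\label{eq:rate}
\ip{c}{\hat\pi-P}\ \le\ \ip{c}{\bar\pi-P}+\delta\ \le\
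\frac{\KL(P,\pi^0)+2(e^\eta-1-\eta)}{\eta K}.
\end{equation}
It is a message-passing scheme with $K+2$ rounds. Consequently, for all $n\ge2$ and
$0<\eps\le1$,
\[
R(n,\eps)\le\Big\lceil\frac{3\log n}{\eps\log(1+\log n)}\Big\rceil+2,
\]
and the upper bound in \eqref{eq:main} holds.
\end{theorem}

\begin{proof}
The iterates do not depend on $\kappa$ and $\lambda$, so we may choose these vectors
after the run. Let $\kappa_i=\eta$ if $(\bar\pi\one)_i>\mu_i$, and $\kappa_i=0$
otherwise. Define $\lambda$ in the same way from the columns. Summing
\eqref{eq:energy} over $t$ and using $E_K\ge0$ gives
\[
\eta K\Big(\ip{c}{\bar\pi-P}+\|(\bar\pi\one-\mu)_+\|_1
+\|(\bar\pi^\top\one-\nu)_+\|_1\Big)\le E_0 .
\]
Since $\phi_0(1)=0$ and $\phi_\eta(1)=e^\eta-1-\eta$, this and \eqref{eq:roundcost}
prove \eqref{eq:rate}.

Next we count rounds. The entry $\pi^t_{ij}$ is determined by $c_{ij}$ and by the
marginals, scaling factors and queues stored at row $i$ and column $j$. In an odd
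round $t$, the rows compute the factors $\alpha$ of step $t$. If $t>1$, they also
compute the row sums of $\pi^{t-1}$ and update $u$, which is next needed in step
$t+1$. Even rounds are symmetric. One further round gives the marginals of
$\bar\pi$, and another gives those of $\pi'$. The output map then evaluates
\eqref{eq:round}.

Now let $P$ be optimal and put $H:=\log n$. Since $P_{ij}\le\nu_j$, we have
$\KL(P,\pi^0)\le\sum_i\mu_i\log(1/\mu_i)\le H$. The choice $\eta=\log(1+H)$ bounds
\eqref{eq:rate} by $3H/(K\log(1+H))$. For large $n$, the choice
$\eta=\log(H/\log H)$ bounds it by $(1+o(1))H/(K\log H)$.
\end{proof}

\begin{corollary}\label{cor:tight}
Fix $A>0$. For all sufficiently large $n$ and all $(\log n)^{-A}\le\eps\le1/6$,
\[
R(n,\eps)=\Theta\Big(\frac{\log n}{\eps\log\log n}\Big),
\]
with constants that depend only on $A$. If $n\to\infty$ and $\eps\to0$ with
$\log(1/\eps)=o(\log\log n)$, then
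\[
\frac12-o(1)\ \le\ R(n,\eps)\,\frac{\eps\log\log n}{\log n}\ \le\ 1+o(1).
\]
\end{corollary}

\begin{proof}
Use \eqref{eq:main}. For $\eps\le1/6$, the first factor of the lower bound is at
least $1/(8\eps)$, and it equals $(1-o(1))/(2\eps)$ as $\eps\to0$. The quantity
$\log(3\eps^{-3}\log n)$ is at most $\log3+(3A+1)\log\log n$ in the first case. It
equals $(1+o(1))\log\log n$ in the second.
\end{proof}

\subsection{Sparse Case}

Consider a bipartite graph with $n$ vertices on each side, maximum degree at most
$\Delta$, and a perfect matching. A \emph{fractional matching} assigns nonnegative
values to the edges so that the load of each vertex, that is, the sum over its edges,
is at most $1$. Each vertex knows its side and the numbers $n,\Delta,\eps$. It also
has a unique identifier and private random bits.

In a \emph{local algorithm with $K$ rounds}, the value of an edge is a nonnegative
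function of the labeled ball of radius $K$ around its row endpoint, with that edge
marked. This includes GNNs on the graph with identifiers or random features and
without global pooling. Let $R_{\rm loc}(\Delta,\eps)$ be the least $K$ for which
such an algorithm always outputs a fractional matching, of expected total value at
least $(1-\eps)n$, on all such graphs and for all assignments of identifiers.

\begin{theorem}\label{thm:local}
For $\Delta\ge3$ and $0<\eps\le1/6$, both bounds in \eqref{eq:main} hold for
$R_{\rm loc}(\Delta,\eps)$, with $\Delta$ in place of $n$.
\end{theorem}

\begin{proof}
For the upper bound, run Algorithm~\ref{alg:queue} with uniform marginals and $c=0$.
Start from $\pi^0_{ij}=1/(n\deg j)$ on edges and $\pi^0_{ij}=0$ elsewhere. This
matrix has column sums $\nu$, and all iterates are positive exactly on the edges. The
proof of \eqref{eq:rate} therefore applies, with sums restricted to edges, to every
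$P\in\Pi(\mu,\nu)$ supported on the graph. Take $P$ to be a perfect matching divided
by $n$, so that $\KL(P,\pi^0)\le\log\Delta$. Then $n\pi'$ is a fractional matching of
value $(1-\delta)n$, where
\[
\delta\le\frac{\log\Delta+2e^\eta}{\eta K}.
\]
Computing $\pi'$ takes $K+O(1)$ rounds of communication along edges. Choose $\eta$ as
in Theorem~\ref{thm:upper}, with $H=\log\Delta$.

For the lower bound, take $p$ and $d$ as in Corollary~\ref{cor:lower} with
$n=\Delta$, and assume $d\ge1$. Let $B^\sigma$ be the bipartite graph of the zero
entries of $c^\sigma$. Its degrees are at most $\Delta$. The graph $B^1$ has a
perfect matching. By \eqref{eq:hall}, $B^0$ has a set of rows that outnumbers its
neighborhood by more than an $\eps$ fraction of all rows. These properties pass to
finite covers.

Every finite graph has finite covers of arbitrarily large girth. To see this, let
$\mathcal E$ be its edge set. Consider the cover with vertices $(a,\xi)$, where
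$\xi\in\mathbb Z_2^{\mathcal E}$, in which crossing an edge flips the corresponding
coordinate of $\xi$. A cycle in the cover projects to a closed nonbacktracking walk
that uses every edge an even number of times. The edges of this walk contain a cycle,
so the girth at least doubles. By iterating and taking disjoint copies, we obtain
covers $\widetilde B^0,\widetilde B^1$ with the same number of sheets and with girth
greater than $2pd+1$.

In these covers, a ball of radius $t\le pd$ is a tree. It is the ball of radius $t$
in the universal cover, and it is determined by the color of the projected center
after $t$ rounds of color refinement \cite{angluin,krebs}. Color refinement on
$B^\sigma$ is a message-passing scheme. By Theorem~\ref{thm:lower}(ii), the two
covers have the same multiset of unlabeled balls of radius $pd$ on each side.

Suppose that an algorithm with $K<pd$ rounds succeeds on $\widetilde B^1$. Assign the
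identifiers uniformly at random. The law of the load of a vertex then depends only on
its side and its unlabeled ball of radius $K+1$. Hence the algorithm almost surely
outputs a fractional matching on $\widetilde B^0$ as well, with the same expected
value. This is impossible, because every fractional matching of $\widetilde B^0$ has
value less than $1-\eps$ times the number of rows.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined the number of rounds that matrix scaling and message passing need
for OT, up to a constant factor, for $1/\operatorname{polylog}n\le\eps\le1/6$. In this
range no learned message-passing rule, however wide, improves the worst-case depth of
Algorithm~\ref{alg:queue} by more than a constant. For smaller $\eps$ our bounds do
not match: the lower bound has $\log(\eps^{-1}\log n)$ in its denominator where the
upper bound has $\log\log n$. The optimal order in that range remains open, as does
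the exact constant in Corollary~\ref{cor:tight}.

\appendix
\section{Last-Iterate Convergence for Every Step Size}\label{app:last}

Theorem~\ref{thm:upper} concerns the average of the iterates. The iterates themselves
also converge, without any condition on the step size.

\begin{theorem}
For every $\eta>0$, the sequence $\pi^t$ of Algorithm~\ref{alg:queue} converges to the
unique minimizer of $\KL(\cdot,\mu\nu^\top)$ among the optimal plans of
\eqref{eq:ot}.
\end{theorem}

\begin{proof}
We first sharpen Lemma~\ref{lem:scalar} when $\lambda\ge1$ and $r=-\rho$ with
$0<\rho<1$. By its proof, the right side of \eqref{eq:scalar} exceeds the left side by
\[
\big[\phi_\lambda(v-\rho)-\phi_\lambda(v^+)\big]
+\int_0^\rho\log\frac{1-s/v}{1-s}\,ds ,
\]
and both terms are nonnegative. If $v\le1+\rho/2$, the first term is at least
$\rho/2$, because $\phi_\lambda'\le-1$ on $(0,1]$. Otherwise, the inequality
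$\log x\ge1-1/x$ shows that the integrand is at least $s(1-1/v)\ge s\rho/3$. In both
cases the excess is at least $\rho^3/6$.

Let $P$ be an optimal plan. By linear programming duality, there are vectors $f,g$
such that $\tilde c_{ij}:=c_{ij}-f_i-g_j\ge0$ and $\ip{\tilde c}{P}=0$. Put
$\kappa_i=L-\eta f_i$ and $\lambda_j=L-\eta g_j$, with $L$ large enough that all
these numbers are at least $1$. Since $\pi^t$ has total mass $1$, the right side of
\eqref{eq:energy} equals $\eta\ip{\tilde c}{\pi^t}$. The sharpened lemma therefore
gives
\[
E_{t-1}-E_t\ge\eta\ip{\tilde c}{\pi^t}
+\frac16\sum_i\mu_i\Big(1-\frac{(\pi^t\one)_i}{\mu_i}\Big)_+^3
+\frac16\sum_j\nu_j\Big(1-\frac{((\pi^t)^\top\one)_j}{\nu_j}\Big)_+^3 .
\]
The three terms on the right are nonnegative and summable, so they tend to zero. Any
limit point $P^*$ of $(\pi^t)$ thus has total mass $1$, marginals at least $\mu$ and
$\nu$, and $\ip{\tilde c}{P^*}=0$. Hence $P^*$ is an optimal plan.

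The matrix $\log(\pi^t/\pi^0)$ is the sum of $-t\eta c$, a function of the row, and a
function of the column. It therefore has the same inner product with all optimal
plans. For every optimal $P$, this gives
\[
\KL(P,\pi^0)-\KL(P,\pi^t)=\KL(P^*,\pi^0)-\KL(P^*,\pi^t).
\]
Along a subsequence converging to $P^*$ we have $\KL(P^*,\pi^t)\to0$. Thus
$\KL(P,\pi^0)\ge\KL(P^*,\pi^0)$. Strict convexity determines $P^*$ uniquely, so the
bounded sequence $(\pi^t)$ converges to it.
\end{proof}

\end{document}
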